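\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Optimal Generalization Error for Distributed Learning with Local Label Randomization and ADMM Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-phase learning framework of Wang, Ishii, Du, Cheng and Chen, users randomize their labels before reporting to a server, and the servers perturb the messages they exchange. We determine the joint cost of these two protections. Consider $n$ servers with $m$ users each and $d$ features. Let the labels be $\epsilon$-locally private, put $\tau=\tanh(\epsilon/2)$, and let the whole transcript be $(\epsilon_p,\delta_p)$-differentially private for complete records, with $1/m\le\epsilon_p\le1$. On every connected graph, a perturbed ADMM scheme attains a regularized excess generalization error of order
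\[
\frac1{nm\tau^2}+\frac d{nm^2\epsilon_p^2}+\min\Big\{\frac d{nm^2\tau^2\epsilon_p},\ \frac1{m\tau\sqrt{n\epsilon_p}}\Big\},
\]
up to one factor $\ln(6/\delta_p)$. Optimal private federated algorithms, applied to the debiased loss, instead pay the product $d/(nm^2\tau^2\epsilon_p^2)$. The gain has two sources: label randomization amplifies the privacy of the features, and the noise in the label statistic can be filtered privately. For small $\delta_p$ and arbitrary local distributions, we prove a matching lower bound for all interactive protocols. For identical local distributions, the bounds match when $n$ or $1/\epsilon_p$ is bounded.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} machine learning lets several servers train one classifier without pooling their data. The people who supply the data need not trust all servers equally, or regard all parts of a record as equally sensitive. A person may show routine measurements to one server but withhold a diagnosis from it, and may wish to hide both from everyone else.

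Wang et al.~\cite{wang} proposed a framework for this situation. In Phase~1, each user applies randomized response to the label. In Phase~2, the servers run the alternating direction method of multipliers (ADMM) on a debiased loss, with noise in the objective and in the messages. Their main result, \cite[Theorem~1]{wang}, bounds the excess generalization error per server by a statistical term of order $1/(\tau\sqrt m)$, a constant determined by the objective noise, and a term $O(1/t)$ after $t$ iterations. It requires a spectral condition on the network. The noise magnitudes in the bound are not tied to a privacy level, and the joint effect of the two phases is left open.

Later results give a better guarantee. The debiased loss has a Lipschitz constant of order $1/\tau$. The optimal private federated algorithm of Lowy and Razaviyayn~\cite{lowy}, applied to this loss, therefore has error of order
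\begin{equation}\label{eq:product}
\frac1{\tau^2}\Big(\frac1{nm}+\frac d{nm^2\epsilon_p^2}\Big)
\end{equation}
up to logarithms. This is the best bound we know how to derive from the literature. Each ingredient is optimal for its own privacy constraint, and in (\ref{eq:product}) their costs multiply. We show that this multiplication can be avoided, and we find what replaces it.

Our contributions are the following.
\begin{enumerate}
\item We prove that Phase~1 amplifies the privacy of the \emph{features}. The only statistic that depends on the labels can be released with noise variance of order $\tau^2/\epsilon_p^2+1/\epsilon_p$, in place of $1/\epsilon_p^2$ (Proposition~\ref{prop:amp}).
\item We keep Phase~1 of \cite{wang} and modify Phase~2 by an increasing ADMM penalty and a denoising step. Every server then attains the rate in the abstract, on every connected graph (Theorem~\ref{thm:upper}). This improves on (\ref{eq:product}) by a factor of up to $1/\tau^2$.
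\item We show that all three terms of the rate are necessary, with no restriction on the interaction between servers (Theorem~\ref{thm:lower}). The third term does not arise under either privacy constraint alone.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the problem. The scheme and its privacy guarantee are in Section~\ref{sec:design}, and the error bounds are in Section~\ref{sec:perf}. Section~\ref{sec:concl} concludes. Propositions and lemmas are proved in the Appendix.

\section{Related Works}\label{sec:related}
Decentralized ADMM converges linearly on smooth strongly convex problems \cite{shi}. Private versions appear in \cite{zhangzhu,khalili,cyffers}, and an increasing penalty was used for privacy in \cite{khalili}. In these works each server sees its users' true labels.

Differential privacy (DP) of everything a server sends is called inter-silo record-level DP in \cite{lowy}. For i.i.d.\ data and $G$-Lipschitz, $\lambda$-strongly convex losses, that paper obtains the rate $\frac{G^2}{\lambda}\big(\frac1{nm}+\frac d{nm^2\epsilon_p^2}\big)$ up to logarithms, with lower bounds for sequentially interactive and compositional protocols. Gao et al.~\cite{gao} reach the optimal convex rate for heterogeneous data. Convex learning with locally private labels and \emph{public} features is studied in \cite{ghazi}, and tight bounds are given in \cite{chua}. Other recent models randomize both features and labels locally \cite{dufraiche}, or split the covariates between two private servers \cite{vertical}. We know of no earlier minimax result for the combination of constraints in \cite{wang}.

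Our proofs use several known ideas. The debiased loss goes back to Natarajan et al.~\cite{natarajan}. Patrini et al.~\cite{patrini} observed that, for the losses considered here, labels enter only through a mean vector. Proposition~\ref{prop:amp} is akin to amplification by subsampling \cite{balle}, although here no record is dropped and the gain comes from sign symmetry. The denoising step is a smoothed version of the projection mechanism of Nikolov, Talwar and Zhang~\cite{ntz}, for a convex body that itself depends on private data. Lemma~\ref{lem:transfer} follows the fast-rate argument of \cite{sridharan}, and the ADMM analysis adapts stochastic gradient arguments from \cite{lacoste,koloskova}. The lower bound uses the van Trees inequality \cite{gill} together with privacy bounds on the score, as in \cite{cai,auddy}. Replicating records to exploit group privacy is a device used in \cite{steinke}. Our construction replicates the features while keeping the labels conditionally independent.

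\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{System Setting}
There are $n\ge2$ servers on a connected undirected graph with $E$ edges. Server $i$ has neighbor set $\mathcal N_i$ and degree $N_i$. Define the matrix $K$ by $(Ku)_i=(2N_i)^{-1}\sum_{l\in\mathcal N_i}(u_i-u_l)$. Its eigenvalues lie in $[0,1]$. Let $\nu$ be the least positive one, and put $\chi:=10n^{3/2}/\nu^2$.

Server $i$ has $m$ users, and $M:=nm$. User $(i,j)$ holds a record $(x_{ij},y_{ij})\in\mathbb R^d\times\{-1,1\}$ with Euclidean norm $\|x_{ij}\|\le1$. The records are independent, and those of server $i$ have an unknown law $\cP_i$. Put $\cP:=\frac1n\sum_i\cP_i$. In \cite{wang} all $\cP_i$ are equal. If the groups have different sizes, our upper bound applies with $m$ equal to the smallest size. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Classification Problem}
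\begin{assumption}\label{as:loss}
The loss is $\ell(y,u)=\phi(u)-y(cu+c')$, where $\phi$ is convex, $\phi'$ is $c_3$-Lipschitz, $|\phi'|\le c_2$ and $|c|\le c_2$.
\end{assumption}
This form is what the condition $\partial_u^2\ell(y,u)=\partial_u^2\ell(-y,u)$ of \cite[Assumption~1]{wang} imposes. The logistic loss has $\phi(u)=\ln(2\cosh(u/2))$, $c=1/2$ and $c'=0$. We state the bounds globally because the ADMM step is unconstrained. The loss itself need not be bounded.

\begin{assumption}\label{as:reg}
The regularizer $r:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex and has an $L_r$-Lipschitz gradient.
\end{assumption}
In the notation of \cite{wang}, $r=\frac aN\!{}_{\vphantom{x}}$ is to be read as the full regularization term $\frac anN(\cdot)$. Both assumptions are in force throughout. We write $w^\circ$ for the minimizer of $r$, and $\kappa:=\max\{(c_3+L_r)/\lambda,\,d+1\}$.

\subsection{Privacy-preserving Problem}
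In Phase~1, user $(i,j)$ reports $(x_{ij},y'_{ij})$ to server $i$. Independently across users, $y'_{ij}=y_{ij}$ with probability $e^\epsilon/(1+e^\epsilon)$, and $y'_{ij}=-y_{ij}$ otherwise. The report is $\epsilon$-locally private for the label, and
\[
\E[y'_{ij}\mid x_{ij},y_{ij}]=\tau y_{ij},\qquad \tau:=\frac{e^\epsilon-1}{e^\epsilon+1}.
\]
In Phase~2, the servers exchange finitely many messages. The sender of each message is determined by the earlier messages. Its content is a function of the sender's reports, the sender's private coins and the earlier messages. Public coins count as an initial message. The list of all messages is the \emph{transcript} $\Pi$, and a \emph{released classifier} is a function of $\Pi$.

\begin{definition}\label{def:priv}
Such a protocol is $(\epsilon,\epsilon_p,\delta_p)$-private if, for all raw datasets $\mathcal D,\mathcal D'$ that differ in one record and all events $O$,
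\[
\Pr[\Pi(\mathcal D)\in O]\le e^{\epsilon_p}\Pr[\Pi(\mathcal D')\in O]+\delta_p .
\]
The probabilities are over the coins of both phases.
\end{definition}
Thus a user's label is protected from the user's own server, and the whole record is protected from an observer of all links. We take $\epsilon>0$, $0<\epsilon_p\le1$ and $0<\delta_p<1$, and put $\Lambda:=\ln(6/\delta_p)$.

\begin{remark}\label{rem:rr}
Fixing randomized response loses no generality among one-message label mechanisms (cf.\ \cite{kairouz}). Suppose that, given $x$, a user would send a sample from a law $Q_y$, with $Q_{-y}\le e^\epsilon Q_y$ for both $y$. The server reproduces this law by sampling from $(e^\epsilon Q_{y'}-Q_{-y'})/(e^\epsilon-1)$. Hence our lower bound also covers label mechanisms that depend on the features.
\end{remark}

\section{Privacy-Preserving Framework Design}\label{sec:design}
\subsection{Amplification by Phase 1}
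Under Assumption~\ref{as:loss}, the debiased loss of \cite{wang} equals $\phi(u)-y'(cu+c')/\tau$. Up to a constant, the objective of server $i$ therefore depends on the labels only through $\sum_jy'_{ij}x_{ij}$. A linear perturbation of the objective is the same as noise added to this sum. Server $i$ computes, once,
\begin{equation}\label{eq:b}
b_i:=\frac1{m\tau}\Big(\sum_{j=1}^my'_{ij}x_{ij}+\eta_i\Big),\qquad
\eta_i\sim\mathcal N(0,\sigma^2I_d),\qquad
\sigma^2:=\Lambda\Big(\frac{512\tau^2}{\epsilon_p^2}+\frac{20}{\epsilon_p}\Big).
\end{equation}
It never uses the reported labels again.

\begin{proposition}\label{prop:amp}
The map from the raw dataset to $(b_1,\dots,b_n)$ is $(\epsilon_p/2,\delta_p/2)$-DP.
\end{proposition}
See Appendix~\ref{app:amp}. The reason is that, for small $\tau$, a feature vector enters the sum with an almost uniform sign, so most of its first-order effect on the density cancels.

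\subsection{Perturbed ADMM in Phase 2}
We use one routine twice. Its input is $(\phi_0,G,r_0,\{p_i\})$. Here $\phi_0$ is convex with $|\phi_0'|\le G$, the function $r_0$ is $\lambda_0$-strongly convex, and server $i$ knows $p_i\in\mathbb R^d$. The local objectives are
\begin{equation}\label{eq:fi}
f_i(w):=\frac1m\sum_{j=1}^m\phi_0(\ip w{x_{ij}})-\ip{p_i}w+r_0(w),
\end{equation}
and we require $\nabla f_i$ to be $\kappa\lambda_0$-Lipschitz. Fix a number $T\ge1$ of iterations, and set
\[
q_t:=t+16\kappa^2\chi,\qquad \beta_t:=\frac{n\lambda_0q_t}{16E},\qquad
\varsigma^2:=\frac{144\,G^2T\Lambda}{m^2\epsilon_p^2}.
\]
Start from $\widetilde w_i(0)=\arg\min r_0$ and $\gamma_i(0)=0$. For $t=0,\dots,T-1$, server $i$ computes
\begin{align}
w_i(t+1)&=\arg\min_w\Big\{f_i(w)+\beta_t\ip{\gamma_i(t)}w+\beta_t\sum_{l\in\mathcal N_i}\Big\|w-\frac{\widetilde w_i(t)+\widetilde w_l(t)}2\Big\|^2\Big\},\label{eq:primal}\\
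\widetilde w_i(t+1)&=w_i(t+1)+\frac{\xi_i(t)}{2\beta_tN_i},\qquad \xi_i(t)\sim\mathcal N(0,\varsigma^2I_d),\label{eq:noise}\\
\gamma_i(t+1)&=\gamma_i(t)+\sum_{l\in\mathcal N_i}\big(\widetilde w_i(t+1)-\widetilde w_l(t+1)\big).\label{eq:dual}
\end{align}
All Gaussian vectors are independent, and only the $\widetilde w_i$ are sent to neighbors. The output of server $i$ is the weighted mean $\sum_{t<T}(q_t-1)\widetilde w_i(t)/\sum_{t<T}(q_t-1)$. Apart from the schedules of the penalty and the noise, (\ref{eq:primal})--(\ref{eq:dual}) is the iteration of \cite{wang}, written with a scaled dual variable.

\subsection{The Complete Scheme and Its Privacy}
Let $s:=\sigma^2/(nm^2\tau^2)$, the variance per coordinate of the Gaussian noise in $\frac1n\sum_ib_i$. Let $\psi$ be the Huber function, so that $\psi(0)=0$ and $\psi'(u)$ is the point of $[-1,1]$ nearest to $u$. If $s>1$, every server releases $\overline w_i=w^\circ$. Otherwise, Phase~2 has three steps.
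\begin{enumerate}
\item \textbf{Objective perturbation.} Server $i$ computes $b_i$ by (\ref{eq:b}).
\item \textbf{Denoising.} If $d\sqrt s\le1$, put $\mu_i:=b_i$. Otherwise run the routine on $(\psi,1,\frac{\sqrt s}2\|\cdot\|^2,\{b_i\})$, call the outputs $\overline v_i$, and put $\mu_i:=b_i-\sqrt s\,\overline v_i$.
\item \textbf{Training.} Run the routine on $(\phi,c_2,r,\{c\mu_i\})$. Server $i$ releases its output $\overline w_i$.
\end{enumerate}
The call in Step~2 is admissible, since its condition number is $1+1/\sqrt s<d+1\le\kappa$.

\begin{proposition}\label{prop:priv}
For every $T$, this scheme is $(\epsilon,\epsilon_p,\delta_p)$-private.
\end{proposition}
See Appendix~\ref{app:priv}.

\section{Performance Analysis}\label{sec:perf}
\subsection{Performance Metric}
As in \cite{wang}, we measure a classifier by its excess regularized generalization error:
\[
J_\cP(w):=\E_{(x,y)\sim\cP}\,\ell(y,\ip wx)+r(w),\qquad
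\Delta J_\cP(w):=J_\cP(w)-J_\cP(w^\star),
\]
where $w^\star$ minimizes $J_\cP$ over $\mathbb R^d$. With $s_0:=1/(nm^2\tau^2\epsilon_p)$, the three terms of the rate are
\[
\R_1:=\frac1{nm\tau^2},\qquad \R_2:=\frac d{nm^2\epsilon_p^2},\qquad \R_3:=\min\{ds_0,\sqrt{s_0}\}.
\]
We assume that $T$ is large enough that
\begin{equation}\label{eq:T}
\omega_T:=\frac{n^2\kappa^4\chi^2\ln(1+T)}{T^2}\le\frac1T .
\end{equation}
This forces $T\ge d$, so $\omega_T\le1/d$.

\subsection{Generalization Error Analysis}
Let $\E_{\rm G}$ denote expectation over the Gaussian noise, with the records and the reported labels fixed. The first lemma controls the ADMM routine. Its leading term depends on neither the graph nor the condition number.

\begin{lemma}\label{lem:admm}
Fix the functions (\ref{eq:fi}). Let $f:=\frac1n\sum_if_i$ and $\Gamma^2:=\frac1n\sum_i\|\nabla f_i(\arg\min r_0)\|^2$. Under (\ref{eq:T}), the output $\overline u_i$ of each server satisfies
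\[
\E_{\rm G}f(\overline u_i)-\min f\le\frac C{\lambda_0}\Big(G^2\Lambda\R_2+\frac{\omega_T\Gamma^2}n\Big).
\]
\end{lemma}

The second lemma shows that Step~2 reduces the noise energy $ds$ to $\min\{ds,\sqrt s\}$, at a privacy cost that does not involve $\tau$. Define
\[
\mu:=\E_\cP[yx],\qquad \widehat\mu:=\frac1M\sum_{i,j}y_{ij}x_{ij},\qquad
\zeta:=\frac1{M\tau}\sum_{i,j}y'_{ij}x_{ij}-\widehat\mu,\qquad \overline\mu:=\frac1n\sum_i\mu_i,
\]
and $\mathcal B:=\min\{ds,\sqrt s\}+\Lambda\R_2+\omega_T/(n\tau^2)$.

\begin{lemma}\label{lem:denoise}
If $s\le1$ and (\ref{eq:T}) holds, then
\[
\E_{\rm G}\|\overline\mu-\widehat\mu\|^2\le2\|\zeta\|^2+C\mathcal B,\qquad
\frac{\omega_T}n\Big(1+\frac1n\sum_i\E_{\rm G}\|\mu_i\|^2\Big)\le C\mathcal B .
\]
\end{lemma}

The third lemma passes from the sample to the distribution. For $p\in\mathbb R^d$, let $F_p(w):=\frac1M\sum_{i,j}\phi(\ip w{x_{ij}})-\ip pw+r(w)$.

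\begin{lemma}\label{lem:transfer}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over the records and Phase~1, we have $\|\zeta\|^2+\|\widehat\mu-\mu\|^2\le C\R_1\ln(4/\delta)$ and, for all $w,p\in\mathbb R^d$,
\begin{equation}\label{eq:transfer}
\Delta J_\cP(w)\le2\big(F_p(w)-\min F_p\big)+\frac4\lambda\|p-c\mu\|^2+\frac{1024\,c_2^2\ln(4/\delta)}{\lambda M}.
\end{equation}
\end{lemma}
The three lemmas are proved in Appendices~\ref{app:admm}, \ref{app:denoise} and \ref{app:transfer}. We now state the main result.

\begin{theorem}\label{thm:upper}
Let the graph be connected, let $\cP_1,\dots,\cP_n$ be arbitrary, and let $T$ satisfy (\ref{eq:T}). The scheme of Section~\ref{sec:design} is $(\epsilon,\epsilon_p,\delta_p)$-private. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the records and Phase~1,
\begin{equation}\label{eq:main}
\max_i\,\E_{\rm G}\,\Delta J_\cP(\overline w_i)\le\frac{Cc_2^2}\lambda\Big[\R_1\ln\frac4\delta+\Lambda(\R_2+\R_3)+\frac{\omega_T}{n\tau^2}\Big].
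\end{equation}
\end{theorem}
\begin{proof}
Privacy is Proposition~\ref{prop:priv}. By (\ref{eq:b}), $s=512\Lambda\R_2/d+20\Lambda s_0$. The function $u\mapsto\min\{du,\sqrt u\}$ is concave and vanishes at zero, so it is subadditive. Hence
\begin{equation}\label{eq:sub}
\min\{ds,\sqrt s\}\le512\Lambda\R_2+20\Lambda\R_3 .
\end{equation}
Strong convexity gives
\begin{equation}\label{eq:trivial}
\Delta J_\cP(w^\circ)\le\frac{\|\nabla J_\cP(w^\circ)\|^2}{2\lambda}\le\frac{2c_2^2}\lambda .
\end{equation}
If $s>1$, the left side of (\ref{eq:sub}) exceeds one, and (\ref{eq:trivial}) proves the claim.

Let $s\le1$, and work on the event of Lemma~\ref{lem:transfer}. In Step~3 the average objective is $F_{c\overline\mu}$, and $\Gamma^2\le2c_2^2(1+\frac1n\sum_i\|\mu_i\|^2)$. Apply Lemma~\ref{lem:admm} conditionally on Steps~1 and~2, and then use the second bound of Lemma~\ref{lem:denoise}. This gives
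\[
\E_{\rm G}\big[F_{c\overline\mu}(\overline w_i)-\min F_{c\overline\mu}\big]\le Cc_2^2\mathcal B/\lambda .
\]
The first bound of Lemma~\ref{lem:denoise} gives
\[
\E_{\rm G}\|c\overline\mu-c\mu\|^2\le2c_2^2\big(\E_{\rm G}\|\overline\mu-\widehat\mu\|^2+\|\widehat\mu-\mu\|^2\big)\le Cc_2^2\big(\R_1\ln(4/\delta)+\mathcal B\big).
\]
Insert both estimates in (\ref{eq:transfer}) with $p=c\overline\mu$ and $w=\overline w_i$. Then (\ref{eq:main}) follows from $1/M\le\R_1$ and (\ref{eq:sub}).
\end{proof}

If also $T\ge m$, the last term in the bracket of (\ref{eq:main}) is at most $\R_1$. Integrating the tail bound, and releasing $w^\circ$ when (\ref{eq:trivial}) is the better guarantee, gives the following.

\begin{corollary}\label{cor:mean}
On every connected graph there is an $(\epsilon,\epsilon_p,\delta_p)$-private protocol such that, for all $\cP_1,\dots,\cP_n$ and all $i$,
\[
\E\,\Delta J_\cP(\overline w_i)\le\frac{Cc_2^2}\lambda\min\{1,\ \R_1+\Lambda(\R_2+\R_3)\}.
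\]
\end{corollary}

\subsection{Lower Bound}
We next show that Corollary~\ref{cor:mean} is optimal up to the factor $\Lambda$. Let $\vartheta\in\Theta:=[-\frac12,\frac12]^D$ have prior density $\prod_k2\cos^2(\pi\vartheta_k)$. Suppose that, given $\vartheta$, the variables $W_1,\dots,W_n$ are independent, and each has a finite range and a positive mass function that is smooth in $\vartheta$. Suppose also that the reports of server $i$ are generated from $W_i$ and independent coins, by a rule that does not involve $\vartheta$. Let $S_i$ be the score of $W_i$, that is, the gradient in $\vartheta$ of its log mass function. Put
\[
Q:=\sup_{\vartheta,i}\ \E_\vartheta\big\|\E_\vartheta[S_i\mid\Pi]\big\|^2 .
\]

\begin{lemma}\label{lem:vt}
If $h:\Theta\to\mathbb R^D$ is smooth and $\operatorname{div}h\ge h_0>0$, then every function $\widehat h$ of the transcript satisfies $\E\|\widehat h(\Pi)-h(\vartheta)\|^2\ge h_0^2/(nQ+4\pi^2D)$.
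\end{lemma}

We apply this to four families. When $D<d$, the unused feature coordinates are zero.
\begin{enumerate}
\item[F1.] $D=1$, $x=1$ and $\E y=\vartheta$. Here $W_i$ lists the reported labels.
\item[F2.] $D=d$ and $y=1$. The vector $x$ has independent coordinates $\pm1/\sqrt d$ and mean $\vartheta/\sqrt d$. Here $W_i$ lists the features.
\item[F3.] $D\le d$, $x$ is uniform on $\{\pm1/\sqrt D\}^D$, and $\E[y\mid x]=\frac12\sin\ip\vartheta x$. Here $W_i$ lists the reports.
\item[F4.] The law of $y$ given $x$ is as in F3. For each server $i$, draw $A:=\lceil2m\epsilon_p\rceil$ independent uniform points $X_{i1},\dots,X_{iA}$ of the same cube, called atoms. Each user of that server picks a uniform index $a$ and has feature $X_{ia}$. Here $W_i$ lists the atoms, the indices and the reported labels.
\end{enumerate}
In F4, given $\vartheta$ and the atoms, the records of server $i$ are i.i.d.\ from a law $\cP_i$. An atom is shared by about $1/\epsilon_p$ users. This is few enough for DP to keep its direction hidden.

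\begin{lemma}\label{lem:info}
Let $m\epsilon_p\ge1$ and $\delta_p\le\epsilon_p^2/d^2$. For every $(\epsilon,\epsilon_p,\delta_p)$-private protocol, the families F1--F4 satisfy, respectively,
\[
Q\le\tfrac43m\tau^2,\qquad Q\le20m^2\epsilon_p^2,\qquad Q\le Cm^2\tau^2/D,\qquad Q\le Cm^2\tau^2\epsilon_p/D .
\]
\end{lemma}
The proofs are in Appendices~\ref{app:vt} and \ref{app:info}.

\begin{theorem}\label{thm:lower}
Let $1/m\le\epsilon_p\le1$ and $\delta_p\le\epsilon_p^2/d^2$. Take $\ell(y,u)=-c_2yu$ and $r(w)=\frac\lambda2\|w\|^2$. For every $(\epsilon,\epsilon_p,\delta_p)$-private protocol and every released classifier $\widehat w$,
\[
\sup_{\cP_1,\dots,\cP_n}\E\,\Delta J_\cP(\widehat w)\ge\frac{c_2^2}{C\lambda}\min\{1,\ \R_1+\R_2+\R_3\}.
\]
If the supremum is restricted to $\cP_1=\dots=\cP_n$, the same holds with $\R_3$ replaced by $\R_3':=\min\{ds_1,\sqrt{s_1}\}$, where $s_1:=1/(nm^2\tau^2)$.
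\end{theorem}
\begin{proof}
Here $\Delta J_\cP(\widehat w)=\frac{c_2^2}{2\lambda}\|\widehat h-\mu\|^2$ with $\widehat h:=\lambda\widehat w/c_2$. Let $\mathcal M$ be the supremum of $\E\|\widehat h-\mu\|^2$ over the class in question. Discarding the last $d-D$ coordinates of $\widehat h$ can only reduce its error on our families.

In F1 we have $\mu=\vartheta$, with divergence $1$. In F2 we have $\mu=\vartheta/\sqrt d$, with divergence $\sqrt d$. Both families have identical $\cP_i$. Lemmas~\ref{lem:vt} and \ref{lem:info} give
\begin{equation}\label{eq:two}
C\mathcal M\ge\min\{1,\R_1\}+\min\{1,\R_2\}.
\end{equation}
We may therefore assume $\R_1<1$. Then $s_1\le s_0=\R_1/(m\epsilon_p)<1$.

In F3, $\mu$ equals $h(\vartheta):=\frac12\E[x\sin\ip\vartheta x]$. Independence of the coordinates of $x$ gives
\[
h_k(\vartheta)=\frac1{2\sqrt D}\sin\frac{\vartheta_k}{\sqrt D}\prod_{l\ne k}\cos\frac{\vartheta_l}{\sqrt D},\qquad
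\operatorname{div}h=\frac12\prod_l\cos\frac{\vartheta_l}{\sqrt D}\ge\frac12\Big(1-\frac{\|\vartheta\|^2}{2D}\Big)\ge\frac7{16}.
\]
For $u\in(0,1)$, the choice $D=\min\{d,\lceil u^{-1/2}\rceil\}$ satisfies
\begin{equation}\label{eq:D}
\frac1{uD}+D\le\frac3{\min\{du,\sqrt u\}}.
\end{equation}
In F3 we have $nQ\le C/(s_1D)$. Lemma~\ref{lem:vt} and (\ref{eq:D}) with $u=s_1$ give $C\mathcal M\ge\R_3'$. Together with (\ref{eq:two}), this proves the claim for identical laws.

Now allow arbitrary laws. If $\epsilon_p\le\tau^2$, then $\R_3\le ds_0\le\R_2$, and (\ref{eq:two}) suffices. Otherwise use F4, where $nQ\le C/(s_0D)$. Lemma~\ref{lem:vt} and (\ref{eq:D}) with $u=s_0$ give $\R_3\le C\,\E\|\widehat h-h(\vartheta)\|^2$. Given $\vartheta$, the target
\[
\mu=\frac1{nA}\sum_{i,a}\tfrac12X_{ia}\sin\ip\vartheta{X_{ia}}
\]
is an average of $nA$ independent vectors with mean $h(\vartheta)$ and norm at most $\frac12$. Hence $\E\|\mu-h(\vartheta)\|^2\le1/(4nA)\le1/(M\epsilon_p)\le\R_1$. It follows that $\R_3\le C(\mathcal M+\R_1)$, and $\R_1\le C\mathcal M$ by (\ref{eq:two}).
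\end{proof}

\subsection{Comparisons and Discussions}
\textbf{Comparison with \cite{wang}.} In our notation, and averaged over servers, the bound of \cite[Theorem~1]{wang} after $T$ iterations is
\[
O\Big(\frac1T\Big)+\frac{R^2}2+\frac{R^2}{n^3\lambda}+\frac4\tau\Big(c_2\,\mathrm{Rad}+2c_1\sqrt{\frac{2\ln(4/\delta)}m}\Big).
\]
Here $R$ bounds the objective noise, $c_1$ bounds the loss, and $\mathrm{Rad}$ is the average Rademacher complexity on $m$ samples. Theorem~\ref{thm:upper} has the same probabilistic form. It replaces $1/(\tau\sqrt m)$ by $1/(\lambda\tau^2nm)$, and $O(1/T)$ by $O(\ln T/T^2)$ for a horizon fixed in advance. It holds for each server and needs no spectral condition. Its noise terms correspond to a proved privacy level for the entire transcript.

The gain persists for the unregularized error. With $r=\frac\lambda2\|\cdot\|^2$, the excess loss over any classifier of norm at most $B$ is at most $\Delta J_\cP+\lambda B^2/2$. Optimizing $\lambda$ in Corollary~\ref{cor:mean} gives $Cc_2B\sqrt{\R_1+\Lambda(\R_2+\R_3)}$, whose statistical term is of order $1/(\tau\sqrt{nm})$.

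\textbf{Comparison with the product bound.} The rate (\ref{eq:product}) is $\R_1+\R_2/\tau^2$. Since $\R_3\le\epsilon_p\R_2/\tau^2$, our privacy term $\R_2+\R_3$ is at most $\tau^2+\epsilon_p$ times the one in (\ref{eq:product}). Considering the cases $\epsilon_p\le\tau^2$ and $\epsilon_p>\tau^2$ separately also gives
\begin{equation}\label{eq:add}
\R_3\le\R_2+\sqrt n\,\R_1 .
\end{equation}
For a bounded number of servers the rate is thus $\R_1+\R_2$, so the two privacy costs \emph{add}. When $\R_2\ge\R_1$, this improves on (\ref{eq:product}) by the full factor $1/\tau^2$. For example, if $\epsilon=\epsilon_p$, the term $d/(m^2\epsilon^4)$ becomes $d/(m^2\epsilon^2)$.

For many servers the costs do not simply add. As $n\to\infty$ with the other parameters fixed, $\R_3/\R_1\to d/(m\epsilon_p)$ and $\R_3/\R_2\to\epsilon_p/\tau^2$. Both limits can be arbitrarily large at once.

\textbf{Scope of optimality.} The lower bound is a worst-case statement over the losses in Assumption~\ref{as:loss}. For identical local laws, it matches the upper bound within a factor $C\Lambda\min\{\sqrt n,1/\epsilon_p\}$, by (\ref{eq:add}) and $\R_3'\ge\epsilon_p\R_3$. We have not closed this gap when both $n$ and $1/\epsilon_p$ are large. The number of iterations required by (\ref{eq:T}) is polynomial but large, and we do not claim that it is optimal.

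\section{Conclusion}\label{sec:concl}
We have determined the minimax generalization error of two-phase private distributed learning with arbitrary local distributions, up to one logarithmic factor, in the range $1/m\le\epsilon_p\le1$ and $\delta_p\le\epsilon_p^2/d^2$. A perturbed ADMM scheme attains it on every connected graph. The remaining gap for identical distributions, the exact dependence on $\delta_p$, and losses in which the label does not enter through a linear term are open problems.

\appendix
\subsection{Proof of Proposition~\ref{prop:amp}}\label{app:amp}
Fix the Phase~1 coins of all users except the one whose record changes. It suffices to prove the DP inequality for each such choice and then average. Let $z$ and $z'$ be the values of $yx$ for the two versions of the record, so that $\|z\|,\|z'\|\le1$. After a shift and a scaling, we must compare the laws $P_z$ and $P_{z'}$. Here $P_z$ is the law of $Yz+\sigma g$, where $Y$ is a sign of mean $\tau$ and $g$ is an independent standard Gaussian vector.

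At a point $o$, the density of $P_z$ relative to $\mathcal N(0,\sigma^2I_d)$ is $e^{-\|z\|^2/(2\sigma^2)}\,\E e^{Ya_z}$, where $a_z:=\ip zo/\sigma^2$. Jensen's inequality and Hoeffding's lemma give $\tau a\le\ln\E e^{Ya}\le\tau a+a^2/2$ for all real $a$. Therefore
\[
\ln\frac{dP_z}{dP_{z'}}(o)\le\frac1{2\sigma^2}+\tau(a_z-a_{z'})+\frac{a_z^2}2 .
\]
Take $o=Yz+\sigma g$ and $u:=\sqrt{2\Lambda}$. Outside an event of probability at most $3e^{-\Lambda}=\delta_p/2$, we have $|\ip zg|\le u$ and $\ip{z-z'}g\le2u$. Since $\sigma,u\ge1$, this implies $|a_z|\le2u/\sigma$ and $a_z-a_{z'}\le4u/\sigma$. The log ratio is then at most
\[
\frac{4\tau\sqrt{2\Lambda}}\sigma+\frac{5\Lambda}{\sigma^2}\le\frac{\epsilon_p}4+\frac{\epsilon_p}4 .
\]
Hence $P_z(O)\le e^{\epsilon_p/2}P_{z'}(O)+\delta_p/2$ for every event $O$. \qed

\subsection{Proof of Proposition~\ref{prop:priv}}\label{app:priv}
We prove privacy even when $(b_1,\dots,b_n)$ is revealed. Given these vectors, Steps~2 and~3 use only the features and fresh noise. Each $p_i$ and $\gamma_i(t)$ is a function of $b_i$ and earlier messages.

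Fix the $b_i$ and the earlier messages, and change one record of server $i$. The next messages of the other servers keep their conditional law. The objective in (\ref{eq:primal}) is $2\beta_tN_i$-strongly convex, and its gradient changes by at most $2G/m$ at every point. So $w_i(t+1)$ moves by at most $(2G/m)/(2\beta_tN_i)$.

We use three facts about zero-concentrated DP (zCDP) from \cite{bun}. A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $v$ is $\Delta^2/(2v^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for all $\delta'\in(0,1)$.

Server $i$ sends at most $2T$ vectors, each with parameter $2G^2/(m^2\varsigma^2)=\epsilon_p^2/(72T\Lambda)$. The total is at most $\epsilon_p^2/(36\Lambda)$. Since $\epsilon_p/36+\epsilon_p/3\le\epsilon_p/2$, Steps~2 and~3 are $(\epsilon_p/2,\delta_p/2)$-DP for every fixed $(b_1,\dots,b_n)$. Adaptive composition with Proposition~\ref{prop:amp} completes the proof. \qed

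\subsection{Proof of Lemma~\ref{lem:admm}}\label{app:admm}
Translate so that the starting point is $0$. Put $L:=\kappa\lambda_0$, $S:=\varsigma\sqrt d$ and $\alpha_t:=4/(\lambda_0q_t)$. Then $\alpha_t\le\alpha_0=1/(4\kappa L\chi)$. Let $w_f:=\arg\min f$, so that $\|w_f\|\le\Gamma/\lambda_0$. For a random family $u=(u_i)_{i\le n}$, write $\nn u^2:=\frac1n\sum_i\E\|u_i\|^2$. For a single random vector, write $\nn z^2:=\E\|z\|^2$.

\emph{Linear form of the iteration.} Let $u^t_i:=\widetilde w_i(t)$, $v_i^t:=\gamma_i(t)/(2N_i)$, $g_i^t:=\nabla f_i(w_i(t+1))$ and $\xi_i^t:=\xi_i(t)$. Let $\Omega:=\operatorname{diag}(2E/(nN_i))$, which has norm at most $n$. The optimality condition of (\ref{eq:primal}), together with (\ref{eq:noise}) and (\ref{eq:dual}), gives
\begin{equation}\label{eq:lin}
u^{t+1}=(I-K)u^t-v^t+e^t,\qquad v^{t+1}=v^t+Ku^{t+1},\qquad e^t:=\alpha_t\Omega(\xi^t-g^t).
\end{equation}
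Let $\pi_i:=N_i/(2E)$ and $z_t:=\sum_i\pi_iu_i^t$. Since $\pi^{\rm T}K=0$ and $v^0=0$,
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\alpha_t\big(\nabla f(z_t)+\varrho_t-\overline\xi^t\big),\qquad
\varrho_t:=\frac1n\sum_ig_i^t-\nabla f(z_t),\qquad \overline\xi^t:=\frac1n\sum_i\xi^t_i .
\end{equation}
The vector $\overline\xi^t$ is centered and independent of $(z_t,\varrho_t)$, and $\nn{\overline\xi^t}^2=S^2/n$.

\emph{Disagreement between servers.} Solving (\ref{eq:lin}) gives $u^t=\sum_{j<t}h_j(K)e^{t-1-j}$, where
\[
h_0(k)=1,\qquad h_1(k)=1-2k,\qquad h_{j+1}(k)=(1-k)\big(2h_j(k)-h_{j-1}(k)\big).
\]
If $1-k=\cos^2\theta$, induction shows that $h_j(k)=\cos^{j-1}\theta\,\cos((j+1)\theta)$ for $j\ge1$. The matrix $K$ is self-adjoint for the inner product weighted by $\pi$, and $P:=I-\one\pi^{\rm T}$ is the orthogonal projection onto its range. Changing to the unweighted norm costs at most a factor $\sqrt n$. Hence
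\[
\|h_j(K)P\Omega\|\le n^{3/2}(1-\nu)^{\max\{j-1,0\}/2}.
\]
We also have
\[
u^t-\one z_t=\sum_{j=0}^{t-1}h_j(K)Pe^{t-1-j},\qquad
w(t+1)-\one z_t=\sum_{j=1}^th_j(K)Pe^{t-j}-\alpha_t\Omega g^t .
\]
Let $Y_t:=S+\max_{t'\le t}\nn{g^{t'}}$. This is finite, because the iterates are Lipschitz functions of Gaussian vectors. Use $\alpha_{t-j}\le(j+1)\alpha_t$ and $\sum_{j\ge1}(j+2)(1-\nu)^{(j-1)/2}\le8/\nu^2$ to obtain
\begin{equation}\label{eq:cons}
\nn{u^t-\one z_t}\le\chi\alpha_tY_t,\qquad \nn{w(t+1)-\one z_t}\le\chi\alpha_tY_t,\qquad \nn{\varrho_t}\le L\chi\alpha_tY_t .
\end{equation}

\emph{A uniform bound on $Y_t$.} The map $z\mapsto z-\alpha_t\nabla f(z)$ is a $(1-\alpha_t\lambda_0)$-contraction. By (\ref{eq:z}), (\ref{eq:cons}) and induction,
\[
\nn{z_t-w_f}\le(\Gamma+S+L\chi\alpha_0Y_t)/\lambda_0 .
\]
Moreover, $\nn{g^t}\le\Gamma+L\big(\nn{w(t+1)-\one z_t}+\nn{z_t-w_f}+\|w_f\|\big)$. Since $Y_t$ is nondecreasing, we get $Y_t\le3\kappa(\Gamma+S)+2\kappa L\chi\alpha_0Y_t$. The last coefficient equals $\frac12$, so $Y_t\le Y:=6\kappa(\Gamma+S)$ for all $t$.

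\emph{Descent.} Put $a_t:=\E\|z_t-w_f\|^2$ and $\Delta_t:=\E f(z_t)-f(w_f)$. Expand the square in (\ref{eq:z}), and use $\alpha_t\le1/(4L)$ together with
\begin{gather*}
\ip{\nabla f(z)}{z-w_f}\ge f(z)-f(w_f)+\tfrac{\lambda_0}2\|z-w_f\|^2,\qquad
\|\nabla f(z)\|^2\le2L\big(f(z)-f(w_f)\big),\\
2|\ip\varrho{z-w_f}|\le\tfrac{\lambda_0}2\|z-w_f\|^2+\tfrac2{\lambda_0}\|\varrho\|^2 .
\end{gather*}
The result is
\[
a_{t+1}\le\Big(1-\frac{\alpha_t\lambda_0}2\Big)a_t-\alpha_t\Delta_t+\frac{3\alpha_t}{\lambda_0}\nn{\varrho_t}^2+\frac{\alpha_t^2S^2}n .
\]
Multiplying by $(q_t-1)/\alpha_t$ and using (\ref{eq:cons}) gives
\[
(q_t-1)\Delta_t\le\frac{\lambda_0}4\big[(q_t-1)(q_t-2)a_t-q_t(q_t-1)a_{t+1}\big]+\frac{48\kappa^2\chi^2Y^2}{\lambda_0q_t}+\frac{4S^2}{\lambda_0n}.
\]
The bracket telescopes. Also $a_0\le\Gamma^2/\lambda_0^2$, $\sum_{t<T}1/q_t\le\ln(1+T)$ and $\sum_{t<T}(q_t-1)\ge T^2/2$. Let $\overline z$ be the mean of $z_0,\dots,z_{T-1}$ with weights $q_t-1$. By convexity,
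\[
\E f(\overline z)-f(w_f)\le\frac{8S^2}{\lambda_0nT}+\frac{C\kappa^4\chi^2(\Gamma^2+S^2)\ln(1+T)}{\lambda_0T^2}.
\]

\emph{Individual servers.} By (\ref{eq:cons}), $\nn{\overline u-\one\overline z}\le8\chi Y/(\lambda_0T)$. Thus $\E\|\overline u_i-\overline z\|^2\le64n\chi^2Y^2/(\lambda_0T)^2$ for every $i$. Smoothness gives $f(\overline u_i)-f(w_f)\le2(f(\overline z)-f(w_f))+L\|\overline u_i-\overline z\|^2$. Therefore
\[
\E f(\overline u_i)-f(w_f)\le\frac{16S^2}{\lambda_0nT}+\frac{C\omega_T(\Gamma^2+S^2)}{\lambda_0n}.
\]
The lemma follows from $\omega_T\le1/T$ and $S^2/(nT)=144G^2\Lambda\R_2$. \qed

\subsection{Proof of Lemma~\ref{lem:denoise}}\label{app:denoise}
We have $\overline b:=\frac1n\sum_ib_i=\widehat\mu+\zeta+g$ with $g\sim\mathcal N(0,sI_d)$. Also $B_0:=\frac1n\sum_i\E_{\rm G}\|b_i\|^2\le\tau^{-2}+nds$. Since $\omega_T\le1/d$ and $s\le\min\{ds,\sqrt s\}$,
\begin{equation}\label{eq:B0}
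\frac{\omega_T}n(1+B_0)\le\frac{2\omega_T}{n\tau^2}+s\le2\mathcal B .
\end{equation}
If $d\sqrt s\le1$, then $\mu_i=b_i$ and $\E_{\rm G}\|\overline\mu-\widehat\mu\|^2=\|\zeta\|^2+ds$. In this case $ds\le\sqrt s$, and both claims follow.

Suppose $d\sqrt s>1$, so that $\sqrt s\le\mathcal B$. Let $v^*$ minimize the average objective of Step~2. Its optimality condition reads
\[
\mu^*:=\overline b-\sqrt s\,v^*=\frac1M\sum_{i,j}a_{ij}x_{ij},\qquad a_{ij}:=\psi'(\ip{v^*}{x_{ij}})\in[-1,1].
\]
The number $a_{ij}$ is the projection of $\ip{v^*}{x_{ij}}$ onto $[-1,1]$, and this interval contains the true label $y_{ij}$. Hence
\[
(a_{ij}-y_{ij})\ip{v^*}{x_{ij}}\ge(a_{ij}-y_{ij})a_{ij}\ge-\tfrac14 .
\]
Put $e:=\mu^*-\widehat\mu$. Averaging over $i,j$ gives $\ip e{v^*}\ge-\frac14$. Since $\sqrt s\,v^*=\zeta+g-e$, we obtain
\[
\|e\|^2\le\ip e\zeta+\ip eg+\frac{\sqrt s}4\le\frac{\|e\|^2+\|\zeta\|^2}2+\frac2M\sum_{i,j}|\ip{x_{ij}}g|+\frac{\sqrt s}4 .
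\]
Each $\E_{\rm G}|\ip{x_{ij}}g|$ is at most $\sqrt s$. Therefore $\E_{\rm G}\|e\|^2\le\|\zeta\|^2+5\sqrt s$.

Now apply Lemma~\ref{lem:admm} conditionally on the $b_i$, with $G=1$, $\lambda_0=\sqrt s$ and $\Gamma^2=\frac1n\sum_i\|b_i\|^2$. By strong convexity and (\ref{eq:B0}),
\[
s\,\E_{\rm G}\|\overline v_i-v^*\|^2\le C(\Lambda\R_2+\omega_TB_0/n)\le C\mathcal B .
\]
Finally, $\mu_i=(b_i-\overline b)+\mu^*-\sqrt s(\overline v_i-v^*)$. Averaging this identity over $i$ gives the first claim. Since $\|\mu^*\|\le1$, the identity also gives $\frac1n\sum_i\E_{\rm G}\|\mu_i\|^2\le3(B_0+1+C\mathcal B)$. The second claim now follows from (\ref{eq:B0}) and $\omega_T\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Put $u:=\ln(4/\delta)>1$. Both $\zeta$ and $\widehat\mu-\mu$ are averages of $M$ independent centered vectors of norm at most $2/\tau$. By McDiarmid's inequality, each has norm at most $2(1+\sqrt{2u})/(\tau\sqrt M)$, except with probability $e^{-u}$.

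Let $\Phi(w):=\E_\cP\phi(\ip wx)-\frac1M\sum_{i,j}\phi(\ip w{x_{ij}})$, and let $Z(\rho)$ be the supremum of $\Phi(w)-\Phi(w^\star)$ over $\|w-w^\star\|\le\rho$. Symmetrization and the contraction lemma \cite[Ch.~26]{ssbd}, which need only independence, give $\E Z(\rho)\le2c_2\rho/\sqrt M$. Changing one record changes $Z(\rho)$ by at most $2c_2\rho/M$.

For $k\ge0$, put $\rho_k:=2^k\cdot128c_2\sqrt{u/M}/\lambda$. By McDiarmid's inequality, except with probability $\sum_ke^{-4^ku}\le2e^{-u}$,
\[
Z(\rho_k)\le4c_2\rho_k2^k\sqrt{u/M}=\lambda\rho_k^2/32\qquad\text{for all }k\ge0 .
\]
Given $w$, take the least $k$ with $\|w-w^\star\|\le\rho_k$. If $k\ge1$, then $\rho_k\le2\|w-w^\star\|$. In all cases,
\[
\Phi(w)-\Phi(w^\star)\le\frac\lambda8\|w-w^\star\|^2+\frac{512c_2^2u}{\lambda M}.
\]
Now write
\[
\Delta J_\cP(w)=F_p(w)-F_p(w^\star)+\Phi(w)-\Phi(w^\star)+\ip{p-c\mu}{w-w^\star}.
\]
The last term is at most $\frac\lambda8\|w-w^\star\|^2+\frac2\lambda\|p-c\mu\|^2$. Strong convexity gives $\frac\lambda4\|w-w^\star\|^2\le\frac12\Delta J_\cP(w)$, and rearranging proves (\ref{eq:transfer}). The total failure probability is at most $4e^{-u}=\delta$. \qed

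\subsection{Proof of Lemma~\ref{lem:vt}}\label{app:vt}
Fix $\vartheta$, and attach to each $W_i$ the coins of server $i$ and of its users. These $n$ blocks are independent. Given the earlier messages, each new message is a function of one block, so conditioning on it preserves their independence. By induction, the blocks are independent given $\Pi$. Put $U_i:=\E_\vartheta[S_i\mid\Pi]$. For $i\ne l$ we get $\E_\vartheta\ip{U_i}{U_l}=\E_\vartheta\ip{S_i}{S_l}=0$. Thus $U:=\sum_iU_i$ satisfies $\E_\vartheta U=0$ and $\E_\vartheta\|U\|^2\le nQ$.

We may assume that the error of $\widehat h$ is finite. Let $V$ be the gradient of the log prior density, for which $\E\|V\|^2=4\pi^2D$. The prior vanishes on the boundary of $\Theta$, and the law of $\Pi$ given $(W_1,\dots,W_n)$ does not depend on $\vartheta$. Integration by parts in each coordinate therefore gives
\[
\E\operatorname{div}h(\vartheta)=\E\Big\langle\widehat h-h(\vartheta),\sum_iS_i+V\Big\rangle=\E\ip{\widehat h-h(\vartheta)}{U+V}.
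\]
Since $\E\|U+V\|^2\le nQ+4\pi^2D$, the Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}
Fix $\vartheta$ and $i$. Write $U(\Pi):=\E[S_i\mid\Pi]$ and $Q_i:=\E\|U(\Pi)\|^2=\E\ip{U(\Pi)}{S_i}$. Choose the function $U$ so that $\|U\|\le\max\|S_i\|$ everywhere. Suppose that two fixed datasets differ in at most $N$ records and have transcripts $\Pi$ and $\Pi'$. Iterating Definition~\ref{def:priv} shows that every function $F$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:group}
e^{-N\epsilon_p}\E F(\Pi')-N\delta_pH\le\E F(\Pi)\le e^{N\epsilon_p}\big(\E F(\Pi')+N\delta_pH\big).
\end{equation}
Below we apply (\ref{eq:group}) conditionally on all variables that define the two raw datasets.

\emph{Family F1.} The reported labels are independent signs of mean $\tau\vartheta$. Hence $Q_i\le\E S_i^2=m\tau^2/(1-\tau^2\vartheta^2)\le\frac43m\tau^2$.

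\emph{Family F2.} Here $S_i=\sum_jS_{ij}$. The score $S_{ij}$ of one record has independent centered coordinates, bounded by $2$ and of variance at most $\frac43$. Let $\Pi'$ be the transcript after record $(i,j)$ is resampled. It has the law of $\Pi$ and is independent of $S_{ij}$. Thus $\ip{U(\Pi')}{S_{ij}}$ is centered and has second moment at most $\frac43Q_i$. Apply (\ref{eq:group}) to the positive and negative parts of $\ip{U(\cdot)}{S_{ij}}$, with $N=1$ and $H=4md$. This gives
\[
\E\ip{U(\Pi)}{S_{ij}}\le\sinh(\epsilon_p)\sqrt{4Q_i/3}+8\delta_pmd\le2\epsilon_p\sqrt{Q_i}+8\delta_pmd .
\]
Summing over $j$ and solving for $Q_i$ yields $Q_i\le4m^2\epsilon_p^2+16\delta_pm^2d\le20m^2\epsilon_p^2$.

\emph{Family F3.} In both F3 and F4,
\[
S_i=\sum_j\rho_jx_{ij},\qquad \rho_j:=\frac{\tau y'_{ij}\cos\ip\vartheta{x_{ij}}}{2+\tau y'_{ij}\sin\ip\vartheta{x_{ij}}}.
\]
Given the features (and, in F4, the atoms and indices), the $\rho_j$ are independent and centered, with $|\rho_j|\le\tau$. In particular $\|U\|^2\le H:=m^2\tau^2$.

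In F3, resample record $(i,j)$ as above. Since $\E x_{ij}x_{ij}^{\rm T}=I_D/D$, (\ref{eq:group}) gives $\E\ip{U(\Pi)}{x_{ij}}^2\le eQ_i/D+\delta_pH$. Hence $Q_i\le m\tau(eQ_i/D+\delta_pH)^{1/2}$. It follows that $Q_i\le Cm^2\tau^2(1/D+\sqrt{\delta_p})\le Cm^2\tau^2/D$.

\emph{Family F4.} We have $2\le A\le3m\epsilon_p$ and $k:=m/A\le1/(2\epsilon_p)$. Let $R_a$ be the sum of the $\rho_j$ over the users with index $a$. Then $S_i=\sum_aR_aX_{ia}$ and $\E R_a^2\le k\tau^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:atoms}
Q_i\le\tau\sqrt k\sum_{a=1}^A\big(\E\ip{U(\Pi)}{X_{ia}}^2\big)^{1/2}.
\end{equation}

Fix $a$, and generate the data of server $i$ in two stages. First give each user a record based on a uniform index other than $a$. Let $\Pi'$ be the transcript on this dataset, with the other servers' data unchanged. Then, independently with probability $1/A$, replace each record by a fresh one with feature $X_{ia}$. The resulting dataset has the required law. The number $N$ of replacements is binomial with mean $k$, and $N$, $X_{ia}$ and $\Pi'$ are independent. Since $e^{\epsilon_p}-1\le2\epsilon_p$ and $k\epsilon_p\le\frac12$,
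\[
\E e^{N\epsilon_p}\le e,\qquad \E\big[Ne^{N\epsilon_p}\big]\le e^2k,\qquad \E e^{-N\epsilon_p}\ge e^{-1/2}.
\]
Apply the upper bound in (\ref{eq:group}) to $\ip{U(\cdot)}{X_{ia}}^2$ and the lower bound to $\|U(\cdot)\|^2$, and average. This gives
\[
\E\ip{U(\Pi)}{X_{ia}}^2\le\frac eD\,\E\|U(\Pi')\|^2+e^2k\delta_pH,\qquad
\E\|U(\Pi')\|^2\le e^{1/2}(Q_i+k\delta_pH).
\]
So $\E\ip{U(\Pi)}{X_{ia}}^2\le C(Q_i/D+k\delta_pH)$ for every $a$. Substituting in (\ref{eq:atoms}) and using $Ak=m$, we find
\[
Q_i^2\le C\big(Am\tau^2Q_i/D+\delta_pm^4\tau^4\big).
\]
Hence $Q_i\le C(Am\tau^2/D+\sqrt{\delta_p}\,m^2\tau^2)$. Since $A\le3m\epsilon_p$ and $\sqrt{\delta_p}\le\epsilon_p/D$, we conclude that $Q_i\le Cm^2\tau^2\epsilon_p/D$. \qed

\begin{thebibliography}{99}
\bibitem{wang} X. Wang, H. Ishii, L. Du, P. Cheng, and J. Chen, ``Privacy-preserving distributed machine learning via local randomization and ADMM perturbation,'' arXiv:1908.01059, 2019.
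\bibitem{lowy} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{Proc. ICLR}, 2023, arXiv:2106.09779.
\bibitem{shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.
\bibitem{zhangzhu} T. Zhang and Q. Zhu, ``Dynamic differential privacy for ADMM-based distributed classification learning,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, 2017.
\bibitem{khalili} X. Zhang, M. M. Khalili, and M. Liu, ``Improving the privacy and accuracy of ADMM-based distributed algorithms,'' in \emph{Proc. ICML}, 2018.
\bibitem{cyffers} E. Cyffers, A. Bellet, and D. Basu, ``From noisy fixed-point iterations to private ADMM for centralized and federated learning,'' arXiv:2302.12559, 2023.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' arXiv:2407.09690, 2024.
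\bibitem{ghazi} B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang, ``Deep learning with label differential privacy,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{chua} L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang, ``Convex optimization with local label differential privacy: Tight bounds in all privacy regimes,'' arXiv:2605.10200, 2026.
\bibitem{dufraiche} J. Dufraiche, P. Mangold, M. Perrot, and M. Tommasi, ``Learning with locally private examples by inverse Weierstrass private stochastic gradient descent,'' arXiv:2602.16436, 2026.
\bibitem{vertical} A. Auddy, T. T. Cai, and A. Chakraborty, ``Interaction and minimax rates in differentially private vertical federated linear regression,'' arXiv:2612.06230, 2026.
\bibitem{natarajan} N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, ``Learning with noisy labels,'' in \emph{Proc. NIPS}, 2013.
\bibitem{patrini} G. Patrini, F. Nielsen, R. Nock, and M. Carioni, ``Loss factorization, weakly supervised learning and label noise robustness,'' in \emph{Proc. ICML}, 2016.
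\bibitem{balle} B. Balle, G. Barthe, and M. Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{ntz} A. Nikolov, K. Talwar, and L. Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{Proc. STOC}, 2013.
\bibitem{sridharan} K. Sridharan, S. Shalev-Shwartz, and N. Srebro, ``Fast rates for regularized objectives,'' in \emph{Proc. NIPS}, 2008.
\bibitem{lacoste} S. Lacoste-Julien, M. Schmidt, and F. Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
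\bibitem{cai} T. T. Cai, A. Chakraborty, and L. Vuursteen, ``Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints,'' arXiv:2406.06755, 2024.
\bibitem{auddy} A. Auddy, X. Peng, and S. Paul, ``Statistical limits and efficient algorithms for differentially private federated learning,'' arXiv:2605.18656, 2026.
\bibitem{steinke} T. Steinke and J. Ullman, ``Between pure and approximate differential privacy,'' \emph{J. Privacy and Confidentiality}, vol.~7, 2016.
\bibitem{kairouz} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' in \emph{Proc. ICML}, 2015.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge Univ. Press, 2014.
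\end{thebibliography}
\end{document}
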